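\documentclass{article}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Asymptotic Linearity of Greenwood's Variance Estimator\\ from an Exact Remainder Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(\widetilde H_n(t)\) be \(n\) times the sum in Greenwood's variance formula,
computed from \(n\) independently right-censored observations. Rodenkirchen
recently showed that \(\widetilde H_n(t)\) is asymptotically linear and
asymptotically normal. His proof uses a comparison with the Nelson--Aalen
variance estimator, Donsker's theorem, a Taylor expansion, and a moment bound
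for a degenerate double sum.

We give a short proof, under the same assumptions, that needs none of these
steps. The linearization error is written exactly as a martingale integral plus
a nonnegative drift. The variance of a binomial proportion shows that both
terms have order \(1/n\). The only result about stochastic integrals that enters
is the counting-process isometry, whose elementary proof is included.

The same estimates give an explicit remainder bound that is uniform in time. A
change of time scale extends the result to event distributions with atoms.
\end{abstract}

\section{Introduction}

The variance of the Kaplan--Meier estimator \(\widehat S_n(t)\)
\cite{kaplan1958} is usually estimated by Greenwood's formula
\cite{greenwood1926},
\[
\widehat G_n(t)=\widehat S_n(t)^2\,\widehat H_n(t),
\qquad
\widehat H_n(t)=\sum_{t_j\le t}\frac{d_j}{n_j(n_j-d_j)},
\]
where \(d_j\) of the \(n_j\) subjects at risk fail at time \(t_j\). Following
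Rodenkirchen \cite{rod2026}, we call \(\widehat H_n\) the Greenwood component.
Its scaled version \(\widetilde H_n(t)=n\widehat H_n(t)\) estimates
\(h(t)=\int_0^t y^{-1}\,d\Lambda\), with \(\Lambda\) the cumulative hazard and
\(y\) the probability of being at risk.

Weak convergence of \(\widehat S_n\) goes back to Breslow and Crowley
\cite{breslow1974}, and representations by i.i.d.\ averages were given by Lo and
Singh \cite{loSingh1986} and Major and Rejt\H{o} \cite{majorRejto1988}. The
martingale approach is due to Aalen \cite{aalen1978} and Gill \cite{gill1980},
whose theory includes the consistency of \(\widetilde H_n\). Akritas
\cite{akritas2000} applied it to the central limit theorem for Kaplan--Meier
integrals. Fluctuations of variance estimators also play a role in Edgeworth
expansions for studentized survival estimators; see Chen and Lo
\cite{chenLo1996}. The result that concerns us is the main theorem of
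Rodenkirchen \cite[Theorem~7]{rod2026}: for an explicit influence function
\(\phi_{H,t}\) of the observations \(Z_i\),
\begin{equation}\label{eq:main}
\sqrt n\{\widetilde H_n(t)-h(t)\}
=\frac1{\sqrt n}\sum_{i=1}^n\phi_{H,t}(Z_i)+o_p(1).
\end{equation}

The proof in \cite{rod2026}, the only one we have seen written out, first
replaces \(\widetilde H_n\) by the scaled Nelson--Aalen variance estimator. It
then expands the inverse square of the at-risk proportion \(y_n\) and controls
the Taylor remainder by Donsker's theorem. A product of two empirical errors
is left over and is bounded by a moment calculation with four indices. The
standard alternative would be the functional delta method
\cite{gill1989}, \cite[Ch.~20]{vdvaart1998}. It also needs Donsker's theorem, and
it moves the product term into the proof that integration is Hadamard
differentiable.

The point of the present proof is that Greenwood's weight is easier to treat as
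it stands. Without ties the weight is \(1/(y_nz_n)\), where \(z_n=y_n-1/n\). The
averaged failure process has compensator \(y_n\,d\Lambda\), which cancels the
factor \(y_n\). What remains of the drift is \(1/z_n\), and this differs from its
tangent at \(y\) by a multiple of a square:
\begin{equation}\label{eq:square}
\frac1z-\frac1y+\frac{z-y}{y^2}=\frac{(z-y)^2}{zy^2}.
\end{equation}
The martingale part of the error also leads to a square, through the isometry.
Both squares are integrated against the \emph{deterministic} measure
\(d\Lambda\). Expectations can therefore be taken one time point at a time, and
the bound \(\operatorname{Var}y_n(s)\le1/(4n)\) finishes the proof.

The tools are those of Aalen and Gill. Rodenkirchen himself uses compensation,
truncation of the risk set, and the isometry to prove consistency
\cite[Theorem~5]{rod2026}. He also records the integral form of Greenwood's sum
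\cite[Section~2.3]{rod2026} and studies the variation of its martingale part
\cite[Remark~5.2]{rodCompanion}. Our contribution is to subtract the influence
function before making any estimate, after which these tools alone give
\eqref{eq:main}.

Section~\ref{sec:setup} sets up the model and derives the identity, and
Section~\ref{sec:first-order} proves the theorem.
Section~\ref{sec:estimator} passes to \(\widehat G_n\).
Appendix~\ref{app:isometry} proves the isometry. The other two appendices, on
explicit variances and on ties, are not needed for the main theorem.

\section{Setup, Assumptions, and the Remainder Identity}
\label{sec:setup}

\subsection{Setup and Notation}

Subject \(i\) has an event time \(T_i\ge0\) and a censoring time
\(C_i\in[0,\infty]\). We observe \(Z_i=(X_i,\Delta_i)\), where
\(X_i=T_i\wedge C_i\) and \(\Delta_i=\mathbf 1\{T_i\le C_i\}\). Put
\[
Y_i(s)=\mathbf 1\{X_i\ge s\},
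\qquad
N_i(s)=\mathbf 1\{X_i\le s,\ \Delta_i=1\}.
\]
The index is dropped for a generic subject, and \(S(s)=P(T>s)\),
\(y(s)=P(X\ge s)\). The sample enters through
\[
y_n=\frac1n\sum_{i=1}^nY_i,
\qquad
z_n=y_n-\frac1n,
\qquad
\bar N_n=\frac1n\sum_{i=1}^nN_i .
\]
The functions \(y\), \(y_n\), and \(z_n\) are nonincreasing and left-continuous.

At the distinct observed failure times \(t_j\), let \(d_j\) be the number of
failures and \(n_j=ny_n(t_j)\). Then
\(\widehat S_n(t)=\prod_{t_j\le t}(1-d_j/n_j)\), and \(\widehat H_n\),
\(\widetilde H_n\), \(\widehat G_n\) are as in the Introduction. If a denominator
in \(\widehat H_n(t)\) vanishes, we set \(\widehat H_n(t)=0\).

\subsection{Regularity Conditions}

We work on a finite interval \([0,\tau]\) under the conditions of
\cite{rod2026}.
\begin{enumerate}\setlength{\itemsep}{2pt}
\item[(A1)] \textbf{Independence.} The pairs \((T_i,C_i)\) are i.i.d., and
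\(T_i\) is independent of \(C_i\).
\item[(A2)] \textbf{Positivity.} \(y(\tau)>0\).
\item[(A3)] \textbf{Existence of a hazard.} On \([0,\tau]\), the law of \(T\) is
absolutely continuous with hazard rate \(\lambda\).
\item[(A4)] \textbf{No ties.} Almost surely, \(d_j=1\) for all \(t_j\le\tau\).
\end{enumerate}
These are in force everywhere except in Appendix~\ref{app:ties}. Condition (A4)
is implied by (A1) and (A3), and we discard the null set on which it fails.
Since \(S(\tau)\ge y(\tau)>0\), the cumulative hazard
\(\Lambda(t)=\int_0^t\lambda(s)\,ds=-\log S(t)\) is finite on \([0,\tau]\). The
hazard rate may be unbounded and the censoring law may have atoms.

Define
\[
M_i(t)=N_i(t)-\int_0^tY_i\,d\Lambda,
\qquad
\bar M_n=\frac1n\sum_{i=1}^nM_i,
\]
so that \(d\bar N_n=d\bar M_n+y_n\,d\Lambda\). All integrals are pathwise
Stieltjes integrals, and the filtration is
\(\mathcal F_t=\sigma\{N_i(s),Y_i(s):s\le t,\ i\le n\}\).

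\begin{lemma}[Counting-process isometry]\label{lem:isometry}
If \(K\) is a bounded, adapted, left-continuous process on \([0,\tau]\), then
\(\int_0^tK\,d\bar M_n\) is a martingale with mean zero, and
\[
E\left(\int_0^tK\,d\bar M_n\right)^2=\frac1n\int_0^tE(K^2y_n)\,d\Lambda .
\]
\end{lemma}

This is a textbook fact \cite{andersen1993,fleming1991}; a direct proof is
given in Appendix~\ref{app:isometry}.

\subsection{The Exact Remainder}

For \(t\le\tau\), let
\begin{equation}\label{eq:phi}
h(t)=\int_0^t\frac{d\Lambda}{y},
\qquad
\phi_{H,t}(Z)=\int_0^t\frac{dM}{y^2}-\int_0^t\frac{Y-y}{y^2}\,d\Lambda,
\end{equation}
and denote the linearization error by
\[
r_n(t)=\widetilde H_n(t)-h(t)-\frac1n\sum_{i=1}^n\phi_{H,t}(Z_i).
\]

\begin{lemma}[Remainder identity]\label{lem:identity}
If \(z_n(t)>0\), then
\begin{equation}\label{eq:identity}
r_n(t)
=\int_0^t\left\{\frac1{y_nz_n}-\frac1{y^2}\right\}d\bar M_n
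+\int_0^t\left\{\frac{(z_n-y)^2}{z_ny^2}+\frac1{ny^2}\right\}d\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Since every \(d_j\) equals one,
\[
\widetilde H_n(t)=\int_0^t\frac{d\bar N_n}{y_nz_n}
=\int_0^t\frac{d\bar M_n}{y_nz_n}+\int_0^t\frac{d\Lambda}{z_n}.
\]
By \eqref{eq:phi} and \(y_n=z_n+1/n\),
\[
h(t)+\frac1n\sum_{i=1}^n\phi_{H,t}(Z_i)
=\int_0^t\frac{d\bar M_n}{y^2}
+\int_0^t\left\{\frac1y-\frac{z_n-y}{y^2}-\frac1{ny^2}\right\}d\Lambda .
\]
Subtract and use \eqref{eq:square}.
\end{proof}

\section{First-Order Theory from the Remainder Identity}
\label{sec:first-order}

We bound the first integral in \eqref{eq:identity} in mean square and the second
in mean. The theorem then follows from Markov's inequality.

\subsection{Remainder Control}

Put \(c=y(\tau)/2\) and \(\mathcal E_n=\{z_n(\tau)\ge c\}\). By monotonicity,
\(y\ge2c\) on \([0,\tau]\), and \(z_n\ge c\) on \([0,\tau]\) whenever
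\(\mathcal E_n\) occurs.

\begin{lemma}[Order of the remainder]\label{lem:remainder}
For \(n\ge4\) and \(t\le\tau\),
\[
P(\mathcal E_n^c)\le\frac1{c^2n},
\qquad
E\{|r_n(t)|\mathbf 1_{\mathcal E_n}\}
\le\frac{\sqrt{\Lambda(t)}+\Lambda(t)}{c^3n}.
\]
\end{lemma}

\begin{proof}
Both \(|y_n-y|\) and \(|z_n-y|\) are at most \(e_n:=|y_n-y|+1/n\). As
\(ny_n(s)\) is binomial with parameters \(n\) and \(y(s)\),
\begin{equation}\label{eq:binomial}
E\{e_n(s)^2\}\le\left(\frac1{2\sqrt n}+\frac1n\right)^2\le\frac1n
\qquad\text{for each }s.
\end{equation}
On \(\mathcal E_n^c\) we have \(e_n(\tau)>c\), which gives the first bound.

Let \(K_n(s)\) and \(L_n(s)\) be the first and second integrands in
\eqref{eq:identity} when \(z_n(s)\ge c\), and zero otherwise. Then \(K_n\) is
bounded, adapted, and left-continuous, and
\begin{equation}\label{eq:truncated}
r_n(t)=\int_0^tK_n\,d\bar M_n+\int_0^tL_n\,d\Lambda
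\qquad\text{on }\mathcal E_n .
\end{equation}
Where \(z_n\ge c\), we have
\[
|K_n|=\left|\frac{y-y_n}{y_nz_ny}+\frac{y-z_n}{z_ny^2}\right|\le\frac{e_n}{c^3},
\qquad
0\le L_n\le\frac{e_n^2+1/n}{4c^3}.
\]
Lemma~\ref{lem:isometry}, \(y_n\le1\), and \eqref{eq:binomial} now give
\begin{equation}\label{eq:two-bounds}
E\left(\int_0^tK_n\,d\bar M_n\right)^2\le\frac{\Lambda(t)}{c^6n^2},
\qquad
E\int_0^tL_n\,d\Lambda\le\frac{\Lambda(t)}{c^3n}.
\end{equation}
The second bound of the lemma follows by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Asymptotic Linearity and Normality}

\begin{theorem}[Rodenkirchen {\cite[Theorem~7]{rod2026}}]\label{thm:main}
Assume \textup{(A1)--(A4)} and fix \(t\in[0,\tau]\). Then
\(E\{\phi_{H,t}(Z)\}=0\), the variance \(v_H(t)=E\{\phi_{H,t}(Z)^2\}\) is finite,
and
\[
\sqrt n\{\widetilde H_n(t)-h(t)\}
=\frac1{\sqrt n}\sum_{i=1}^n\phi_{H,t}(Z_i)+o_p(1)
\xRightarrow{d}\mathcal N\{0,v_H(t)\}.
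\]
\end{theorem}

\begin{proof}
The two integrals defining \(\phi_{H,t}\) have mean zero, by
Lemma~\ref{lem:isometry} with \(n=1\) and by \(E\{Y(s)\}=y(s)\). Also
\(|\phi_{H,t}|\le\{1+2\Lambda(\tau)\}/y(\tau)^2\).
Lemma~\ref{lem:remainder} and Markov's inequality give \(r_n(t)=O_p(n^{-1})\),
and hence \(\sqrt n\,r_n(t)=o_p(1)\). The limit law follows from the central
limit theorem for bounded i.i.d.\ variables.
\end{proof}

The degenerate case \(v_H(t)=0\) is included, and consistency of
\(\widetilde H_n(t)\) is a consequence. One further inequality makes the
expansion uniform in time.

\begin{corollary}[Uniform remainder bound]\label{cor:uniform}
For \(n\ge4\) and \(x>0\),
\[
P\left\{\sup_{t\le\tau}|r_n(t)|>\frac xn\right\}
\le\frac1{c^2n}+\frac{2\sqrt{\Lambda(\tau)}+\Lambda(\tau)}{c^3x}.
\]
In particular, \(\sup_{t\le\tau}|r_n(t)|=O_p(n^{-1})\).
\end{corollary}

\begin{proof}
On \(\mathcal E_n\), equation \eqref{eq:truncated} holds for all \(t\le\tau\). Its
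first term is a right-continuous martingale \(A\), so
\(E\sup_{t\le\tau}A(t)^2\le4E\{A(\tau)^2\}\) by Doob's inequality. Its second
term is nonnegative and nondecreasing. Apply \eqref{eq:two-bounds} at
\(t=\tau\) and Markov's inequality.
\end{proof}

\section{Consequences for Greenwood's Estimator}
\label{sec:estimator}

The same calculation gives the classical expansion of the Kaplan--Meier factor.
We thus recover Theorem~9 and Corollary~11 of \cite{rod2026} without quoting
product-limit theory. Put
\[
\psi_{S,t}(Z)=-S(t)\int_0^t\frac{dM}{y},
\qquad
\phi_{G,t}=2S(t)h(t)\psi_{S,t}+S(t)^2\phi_{H,t}.
\]

\begin{corollary}[Joint limit and the scaled Greenwood estimator]
\label{cor:joint}
Fix \(t\le\tau\), and let \(\Sigma(t)\) be the covariance matrix of
\((\psi_{S,t}(Z),\phi_{H,t}(Z))\). Then
\[
\sqrt n\begin{pmatrix}\widehat S_n(t)-S(t)\\ \widetilde H_n(t)-h(t)\end{pmatrix}
=\frac1{\sqrt n}\sum_{i=1}^n
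\begin{pmatrix}\psi_{S,t}(Z_i)\\ \phi_{H,t}(Z_i)\end{pmatrix}+o_p(1)
\xRightarrow{d}\mathcal N_2\{0,\Sigma(t)\}.
\]
With \(v_G(t)=E\{\phi_{G,t}(Z)^2\}\), we also have
\[
\sqrt n\{n\widehat G_n(t)-S(t)^2h(t)\}
=\frac1{\sqrt n}\sum_{i=1}^n\phi_{G,t}(Z_i)+o_p(1)
\xRightarrow{d}\mathcal N\{0,v_G(t)\}.
\]
\end{corollary}

\begin{proof}
On \(\mathcal E_n\) we have \(-\log\widehat S_n(t)=\int_0^tw_n\,d\bar N_n\), where
\(w_n=n\log(y_n/z_n)\) lies between \(1/y_n\) and \(1/z_n\). Hence
\[
-\log\frac{\widehat S_n(t)}{S(t)}-\int_0^t\frac{d\bar M_n}{y}
=\int_0^t\left(w_n-\frac1y\right)d\bar M_n+\int_0^t(w_ny_n-1)\,d\Lambda .
\]
Where \(z_n\ge c\), the integrands satisfy \(|w_n-1/y|\le e_n/c^2\) and
\(0\le w_ny_n-1\le1/(cn)\). Truncating them as in Lemma~\ref{lem:remainder} and
using Lemma~\ref{lem:isometry} with \eqref{eq:binomial} shows that the right side
is \(O_p(n^{-1})\). Since \(\int_0^ty^{-1}d\bar M_n=O_p(n^{-1/2})\),
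exponentiation gives the expansion of \(\widehat S_n(t)\). Combine it with
Theorem~\ref{thm:main} and the bivariate central limit theorem. The last
assertion follows by linearizing \((a,b)\mapsto a^2b\) at \((S(t),h(t))\).
\end{proof}

\section{Discussion}

The difference between the two proofs lies in the centering of the failure
process. In \cite{rod2026}, \(d\bar N_n\) is centered at its mean
\(y\,d\Lambda\). The Taylor remainder is then integrated against a random
measure and is bounded through \(\sup|y_n-y|\), while the product of \(y_n-y\)
and \(d\bar N_n-y\,d\Lambda\) needs its own lemma. Here \(d\bar N_n\) is centered
at its compensator \(y_n\,d\Lambda\). The product term becomes a martingale
integral, and the quadratic term is integrated against \(d\Lambda\). No uniform
convergence of \(y_n\) is used, since monotonicity already keeps the
denominators away from zero. The isometry applies to Greenwood's weight
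directly, so no comparison estimator is needed either.

Two extensions are proposed in \cite[Section~5]{rod2026}. The first is
uniformity in time. Corollary~\ref{cor:uniform} supplies the uniform
expansion, so that functional limit theorems for \(\widetilde H_n\) reduce to
those for the i.i.d.\ processes \(t\mapsto\phi_{H,t}(Z_i)\). The second concerns
discrete event times, for which \(d_j\) can be of order \(n\).
Appendix~\ref{app:ties} deduces this case from the continuous one. All our
bounds deteriorate as the at-risk probability tends to zero, and we make no
claim at the end of the support.

\appendix

\section{Proof of the Counting-Process Isometry}
\label{app:isometry}

We give the standard argument for Lemma~\ref{lem:isometry}, which is short here
because every process involved is bounded.

Let \(u<v\le\tau\). Condition on all the censoring times and on all the
indicators \(\mathbf 1\{T_k\le s\}\), \(s\le u\), \(k\le n\). This information
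includes \(\mathcal F_u\). By (A1) and (A3), both \(N_i(v)-N_i(u)\) and
\(\int_u^vY_i\,d\Lambda\) have conditional mean
\[
\frac{\mathbf 1\{T_i>u\}}{S(u)}\int_u^v\mathbf 1\{C_i\ge s\}S(s)\lambda(s)\,ds .
\]
Thus \(\bar M_n\) is a martingale. Its total variation on \([0,\tau]\) is at most
\(1+\Lambda(\tau)\).

Put \(A(t)=\int_0^tK\,d\bar M_n\). If \(K\) is replaced by \(K(u)\) on each
interval \((u,v]\) of a partition, the integral is a martingale. These step
processes converge boundedly to \(K\) on \((0,\tau]\) as the mesh tends to zero.
By dominated convergence, \(A\) is a bounded martingale with \(A(0)=0\).

The jumps of \(A\) are \(K(t_j)/n\), by (A4). Integration by parts therefore
gives
\begin{align*}
A(t)^2&=2\int_0^tA(s-)K(s)\,d\bar M_n(s)+\frac1n\int_0^tK^2\,d\bar N_n\\
&=\int_0^t\left\{2A(s-)K(s)+\frac{K(s)^2}{n}\right\}d\bar M_n(s)
+\frac1n\int_0^tK^2y_n\,d\Lambda .
\end{align*}
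The expression in braces is again bounded, adapted, and left-continuous, so its
integral has mean zero. Taking expectations proves the lemma. \qed

\section{Explicit Variances}
\label{app:variances}

Let \(J(t)=\int_0^ty^{-2}\,d\Lambda\). Evaluating the integrals that define the
influence functions gives
\begin{equation}\label{eq:phi-explicit}
\phi_{H,t}(Z)=\frac{N(t)}{y(X)^2}-2J(X\wedge t)+h(t)
\end{equation}
and \(\psi_{S,t}(Z)=-S(t)\{N(t)/y(X)-h(X\wedge t)\}\), where a fraction is read
as zero if \(N(t)=0\). For bounded measurable \(f\), and absolutely continuous
\(g\) with \(g(0)=0\),
\[
E\{N(t)f(X)\}=\int_0^tfy\,d\Lambda,
\qquad
E\{g(X\wedge t)\}=\int_0^ty\,dg .
\]
Apply these formulas to \(\{\phi_{H,t}-h(t)\}^2\) and to
\(\psi_{S,t}\{\phi_{H,t}-h(t)\}\), using \(y\,dJ=dh\) and \(y\,dh=d\Lambda\). The
result is
\begin{align*}
v_H(t)&=\int_0^t\frac{d\Lambda}{y^3}+4\int_0^tJ\,dh-h(t)^2,\\
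E(\psi_{S,t}\phi_{H,t})&=-S(t)\{J(t)+\tfrac12h(t)^2\}.
\end{align*}
Lemma~\ref{lem:isometry} gives \(E(\psi_{S,t}^2)=S(t)^2h(t)\), and so
\[
v_G(t)=S(t)^4\{v_H(t)+2h(t)^3-4h(t)J(t)\}.
\]
These expressions agree with those obtained in \cite{rod2026}.

\section{Tied Event Times}
\label{app:ties}

Breaking a tie does not change Greenwood's sum, because
\begin{equation}\label{eq:telescope}
\frac{d_j}{n_j(n_j-d_j)}=\sum_{m=n_j-d_j+1}^{n_j}\frac1{m(m-1)} .
\end{equation}
We combine this with a quantile transformation, a familiar way of removing
continuity assumptions in product-limit theory (see, e.g.,
\cite{stuteWang1993}). Write \(q(s)=P(C\ge s)\) and \(S(0-)=1\), and extend the
earlier definitions by
\begin{gather*}
h(t)=\int_{[0,t]}\frac{d(S^{-1})}{q},
\qquad
J(t)=\frac12\int_{[0,t]}\frac{d(S^{-2})}{q^2},\\
\phi_{H,t}(Z)=\frac{N(t)}{S(X)^2q(X)^2}-2J(X\wedge t)+h(t).
\end{gather*}

\begin{proposition}[Arbitrary event distributions]
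Assume only \textup{(A1)} and \(S(\tau)q(\tau)>0\). With these definitions, the
conclusions of Theorem~\ref{thm:main} hold, and
\(\sup_{t\le\tau}|r_n(t)|=O_p(n^{-1})\).
\end{proposition}

\begin{proof}
Let \(\ell=-\log S\). If \(\ell(\tau)=0\), all the terms vanish, so suppose
\(\ell(\tau)>0\). For \(u>0\) put \(Q(u)=\inf\{s\ge0:\ell(s)\ge u\}\), so that
\(Q(u)\le s\) if and only if \(u\le\ell(s)\). We may take \(T_i=Q(V_i)\), where the
\(V_i\) are independent standard exponential variables, independent of the
censoring times.

Consider the sample with event times \(V_i\) and censoring times
\(\ell(C_i\wedge\tau)\), and mark its quantities by a star. For
\(0<u\le\ell(\tau)\),
\[
y^*(u)=e^{-u}q\{Q(u)\}\ge S(\tau)q(\tau)>0 .
\]
Hence this sample satisfies (A1)--(A4) on \([0,\ell(\tau)]\). Moreover,
\(N_i^*\{\ell(t)\}=N_i(t)\) for \(t\le\tau\).

Suppose subject \(i\) is observed to fail at \(t_j\le\tau\). In the starred
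sample, subject \(k\) is at risk at time \(V_i\) exactly when \(V_k\ge V_i\) and
\(C_k\ge t_j\). This risk set consists of the \(n_j-d_j\) subjects with
\(T_k>t_j\) and \(C_k\ge t_j\), together with those of the \(d_j\) tied subjects
for which \(V_k\ge V_i\). The tied failures thus receive the risk-set sizes
\(n_j,\dots,n_j-d_j+1\). By \eqref{eq:telescope},
\(\widetilde H_n(t)=\widetilde H_n^*\{\ell(t)\}\); a denominator vanishes on one
side exactly when one vanishes on the other.

For \(p=1,2\), the map \(Q\) carries the measure \(d(e^{pu})\) on
\((0,\ell(\tau)]\) to \(d(S^{-p})\) on \([0,\tau]\). Therefore
\(h^*\{\ell(t)\}=h(t)\) and \(J^*\{\ell(t)\}=J(t)\). It remains to check that
\(\phi^*_{H,\ell(t)}(Z^*)=\phi_{H,t}(Z)\), for which we use
\eqref{eq:phi-explicit}. If \(N(t)=0\), then
\(X^*\wedge\ell(t)=\ell(X\wedge t)\), and the equality follows. If \(N(t)=1\),
then \(X^*=V\), and \(y^*(u)=e^{-u}q(X)\) for \(V\le u\le\ell(X)\). The function
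\((y^*)^{-2}-2J^*\) is then constant on this interval, and evaluating it at
\(\ell(X)\) gives the equality. Now apply Theorem~\ref{thm:main} and
Corollary~\ref{cor:uniform} to the starred sample.
\end{proof}

\end{document}
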